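# What a Request Forecast Is Worth in Contextual Decision-Making with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent who spends a fixed inventory on $T$ random requests. The reward and consumption of each action also depend on an external factor, which is revealed only afterwards. We ask how much the agent gains from seeing the next $L$ requests in advance. In network revenue management, where there is no external factor, even the entire request sequence is worth only $O(1)$. We show that this fails once an external factor is present: on a fixed instance with two request types and four resources, the sequence is worth $\Omega(\sqrt T)$. Our main result is that an $L$-step forecast is nevertheless worth $O(\sqrt L)$ on every finite instance, uniformly in the horizon and the inventory, with no uniqueness or non-degeneracy assumption. The proof is a black-box reduction that replaces the forecast with $O(L)$ historical samples, under full or partial information feedback. Finally, we show that the bound is tight up to a factor logarithmic in $T/L$.

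## 1 Introduction

Contextual decision-making with knapsacks (CDMK), as studied by Chen et al. [1], has two sources of randomness. In round $t$, a request $\theta_t$ is revealed before the agent chooses an action $a_t$, and an external factor $\gamma_t$ is revealed only afterwards. The three together determine a reward and a consumption of resources. In applications, the first source can often be seen in advance while the second cannot.

**Example 1.1 (Order books).** A manufacturer assigns orders to production lines, and the material used by each job is random. Its order book lists the next $L$ orders but says nothing about their yields.

**Example 1.2 (Postponed decisions).** A platform holds each request for $L$ rounds before answering it. Every decision is then made with the next $L$ requests in view.

How much is this information worth? The hybrid benchmark of [1] sees all requests in advance, but it also averages the resource constraints over the external factors, so it does not isolate the effect of a forecast.

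Existing results suggest that the effect is negligible. A complete forecast is worth $O(1)$ in network revenue management [2, 3, 4], in online probing [5] and in overbooking [6]. By [1], the same holds in CDMK when the fluid LP has a unique and non-degenerate solution. For general instances, however, the only bound we know of is the gap to the fluid benchmark, which can be of order $\sqrt T$ even when $L=1$. Is the value of a forecast always bounded? If it is not, does it grow with the horizon or only with the length of the forecast?

### 1.1 Our Contributions

Let $V^L$ be the optimal expected reward with an $L$-step forecast, and let $V^{\rm ON}=V^0$ be the online optimum. We prove three results.

**A forecast is worth $O(\sqrt L)$, whatever the horizon.** On every finite instance, $V^L-V^{\rm ON}=O(\sqrt L)$, with an explicit constant that involves neither $T$ nor the inventory (Theorem 3.1). Both values can lie $\Omega(\sqrt T)$ below the fluid benchmark, so we compare them directly. We give a reduction that turns any strategy using a forecast into a non-anticipating one. It solves no LP and uses the distributions only through $O(L)$ samples in expectation.

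**A complete forecast can be worth $\Omega(\sqrt T)$.** This happens on a fixed instance with two request types, two external factors and four resources (Theorem 4.1). Hence constant regret against a prophet who knows only the requests is impossible in CDMK, even with known distributions.

**The square-root law is nearly tight for short forecasts.** One might expect a fraction $L/T$ of the future to carry a fraction $L/T$ of its value, which would give $L/\sqrt T$. We construct instances on which it is worth $\Omega(\sqrt{L/\ln(eT/L)})$, up to an additive constant (Theorem 5.1).

*Table 1: Worst-case value of a request forecast. Instance constants and additive constants are omitted.*

| Setting | Previously known | This work |
|---|---|---|
| Network revenue management | $O(1)$ [3, 4] | |
| CDMK, unique non-degenerate LP | $O(1)$ [1] | |
| CDMK, complete forecast | $\widetilde O(\sqrt T)$ [1] | $\Theta(\sqrt T)$ |
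| CDMK, $L$-step forecast | $\widetilde O(\sqrt T)$ [1] | $O(\sqrt L)$ and $\Omega(\sqrt{L/\ln(eT/L)})$ |

### 1.2 Related Work

**Prophets who know the requests.** Arlotto and Gurvich [2] proved bounded regret against the hindsight optimum in the multi-secretary problem. Vera and Banerjee [3] and Bumpensanti and Wang [4] extended this to several resources without non-degeneracy. When outcomes are random, a clairvoyant who knows arrivals but not outcomes is a standard benchmark [7]. Vera, Banerjee and Gurvich [5] obtain constant regret against it in probing, and Freund and Zhao [6] do so in overbooking. These two papers are the closest to our question.

Some $\Omega(\sqrt T)$ gaps are known in related settings. The one in [6] lets the parameters of the instance vary with $T$. The one in [8] concerns a benchmark that knows future choice outcomes. In Theorem 4.1, the instance is fixed and the prophet knows nothing about future outcomes.

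**Finite lookahead.** Xie, Ma and Xin [9] study postponed decisions when consumption is known at decision time. Spencer, Sudan and Xu [10] and Bray [11] determine how much lookahead is useful in queues and loss networks. Bray contrasts the unbounded value of future information for reusable resources with its bounded value in the stochastic knapsack problem. Our resources are not reusable, and the value is unbounded because the agent can choose which resources bear the noise.

**Techniques.** Running a simulated algorithm on per-action queues of observations is an idea from bandits with delayed feedback [12, 13]. There, the simulation waits for real observations. Ours runs ahead of real time and must respect hard resource constraints. Sampled arrivals also stand in for future ones in [6]. The proof of Theorem 4.1 uses a separately convex potential, as in the theory of bi-martingales [14].

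## 2 Preliminaries

We use the finite model of [1]. There are $T$ rounds and $n$ resources, with initial inventory $\boldsymbol B\in\mathbb R_+^n$. Requests $\theta_t\sim\mathcal U$ and external factors $\gamma_t\sim\mathcal V$ are mutually independent. Their supports $\Theta$ and $\Gamma$ are finite. We write $k=|\Theta|$, and $u$ for the mass function of $\mathcal U$.

The action set $A$ consists of $m\ge1$ non-null actions and a null action $0$. Action $a$ earns $r(\theta,a,\gamma)\in[0,1]$ and consumes $\boldsymbol c(\theta,a,\gamma)\in[0,1]^n$. Both functions are known and vanish when $a=0$. For a pair $j=(\theta,a)$, let $R(j)$ and $\boldsymbol C(j)$ be their means over $\gamma$. A strategy must keep its total consumption at most $\boldsymbol B$ on every sample path. The inventory remaining at the start of round $t$ is $\boldsymbol B_t$.

Our upper bound involves two further parameters:
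$$H=\sum_{\theta\in\Theta}\frac1{u(\theta)},\qquad c_{\min}=\min\{C^i(j):C^i(j)>0\},$$
where $c_{\min}=1$ if the set is empty.

**Information feedback model.** With full information feedback, $\gamma_t$ is observed at the end of round $t$. With partial information feedback, it is observed only if $a_t\neq0$.

**The forecast benchmarks.** In an *$L$-forecast strategy*, $a_t$ is a function of $\theta_1,\dots,\theta_{\min\{t+L,T\}}$, the external factors observed before round $t$, and an independent random seed. Let $V^L$ be the largest expected reward of such a strategy, with $\mathcal U$ and $\mathcal V$ known. This value is the same under both feedback models, because an unobserved factor has no effect and can be simulated.

When $\boldsymbol B=\boldsymbol\rho T$, these values refine the online, hybrid and fluid benchmarks of [1]:
$$V^{\rm ON}=V^0\le V^1\le\dots\le V^T\le V^{\rm Hyb}\le V^{\rm FL}.$$
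Indeed, given the request sequence, the action probabilities of any strategy are feasible for the hybrid LP, and averaging a hybrid solution gives a fluid one. Our proofs do not use these two LPs.

## 3 Running a Strategy Ahead of Time

To imitate an $L$-forecast strategy $\pi$, we give a simulated copy of $\pi$ a prefix of sampled requests, followed by the real ones. Each action of the copy becomes an *order*, which the real agent fills when a matching request arrives. The external factor seen then is stored, and is handed to the copy when it plays the same pair again.

---

**Algorithm 1: Run-Ahead Simulation.**

**Input:** an $L$-forecast strategy $\pi$, the inventory $\boldsymbol B$, the horizon $T$, and sample access to $\mathcal U$ and $\mathcal V$.

**Initialization:** Draw $\theta'_1,\theta'_2,\dots$ from $\mathcal U$ until every request has appeared at least $L$ times, and let $K$ be the number of draws. Start a copy of $\pi$ with inventory $\boldsymbol B$, to be run on $\theta'_1,\dots,\theta'_T$. Give each pair $j\in\Theta\times A$ an empty queue.

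**For** $t=1,\dots,T$:

1. Observe $\theta_t$ and set $\theta'_{K+t}\gets\theta_t$.
2. Advance the copy to the end of its round $\min\{K+t-L,T\}$. Whenever it plays $a$ on a request $\theta$, open an order $j=(\theta,a)$. As its external factor, remove and supply the oldest item of queue $j$. If that queue is empty, supply a new sample from $\mathcal V$, called a *loan* to $j$.
3. If no open order has request $\theta_t$, play $0$. Otherwise, close the oldest such order $j_t=(\theta_t,a)$ and proceed as follows.
   - If $\boldsymbol c(j_t,\gamma)\le\boldsymbol B_t$ for all $\gamma\in\Gamma$, play $a$ and set $\tilde\gamma_t\gets\gamma_t$.
   - If not, the round is *blocked*: play $0$ and draw $\tilde\gamma_t$ from $\mathcal V$.
   - In both cases, append $\tilde\gamma_t$ to queue $j_t$.

---

In round $t$ the copy needs requests only up to index $K+t$, so Algorithm 1 is non-anticipating. The test in Step 3 makes it feasible. Under partial feedback, $\pi$ never looks at the factor of a null action, so the items of null pairs are kept as unobserved placeholders.

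Our main result is proved in Appendix A.

**Theorem 3.1.** *Let $L\ge1$, let $T$ and $\boldsymbol B$ be arbitrary, and let $\pi$ be an $L$-forecast strategy with expected reward $Rew^\pi$, under either feedback model. Under the same model, the expected reward $Rew$ of Algorithm 1 satisfies*
$$Rew^\pi-Rew\le\frac{4(km)^{3/2}}{c_{\min}}\sqrt{HL\ln(n+1)}.$$
*The algorithm draws $O(L)$ samples in expectation, uniformly in $T$ and $\boldsymbol B$. In particular, the displayed bound holds for $V^L-V^{\rm ON}$.*

The intuition is that the real and simulated runs share all but $O(K)$ of their random variables, and $\mathbb E[K]\le HL$. The sampled prefix takes the place of the last $K$ real requests. The loans take the place of the factors left in the queues at the end. These exchanges create no excess in mean, so the loss comes from fluctuations of order $\sqrt K$.

The bound contains no stability parameter of the fluid LP and does not depend on $|\Gamma|$. Since $\pi$ is a black box, it may be a learning algorithm. In that case, the samples can be taken from historical data and neither distribution needs to be known.

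## 4 The Value of a Complete Forecast

We next show that the bound of Theorem 3.1 cannot be replaced by a constant.

**Theorem 4.1.** *There is a fixed instance with $k=|\Gamma|=2$, $m=n=4$ and $\boldsymbol B=(T/2)\boldsymbol 1$ on which $V^T-V^{\rm ON}=\Theta(\sqrt T)$ as $T\to\infty$.*

Both of our lower bounds come from the following game. Requests are uniform on $\{\pm1\}$ and external factors are uniform on $\{\pm1\}^d$. In round $t$, the player picks a *side* $s_t\in\{\pm1\}$ before seeing $\gamma_t$. The state is $X_t=(x_t,y_t,z_t)$, where
$$x_t=\sum_{\tau\le t:\ s_\tau=+1}\gamma_\tau,\qquad y_t=\sum_{\tau\le t:\ s_\tau=-1}\gamma_\tau,\qquad z_t=\sum_{\tau\le t}\theta_\tau .$$
Write $\xi(\theta,s,\gamma)$ for the increment of $X$ in one round. At the end, the player pays $F(X_T)$, where $F=\max_{i\le n}\ell_i$ for linear forms with
$$|\ell_i(\xi(\theta,s,\gamma))|\le2\quad\text{for all }\theta,s,\gamma,\qquad|\ell_i(0,0,1)|\le1.$$
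Let $G^L$ be the smallest expected payment with an $L$-step forecast.

We turn the game into a CDMK instance. The non-null actions are the pairs $(s,q)\in\{\pm1\}\times\{0,1\}$, and
$$r=\frac{1+q}2,\qquad c^i=\frac{2+\ell_i(\xi(\theta,s,\gamma))+4q}8,\qquad B^i=\frac T2. \tag{1}$$
This instance has $k=2$, $m=4$, $H=4$ and $c_{\min}\ge1/8$.

**Lemma 4.2.** *For every $L\ge0$, instance (1) satisfies*
$$\frac{3T}4-\frac{G^L}8-1\le V^L\le\frac{3T}4-\frac{G^L}8 .$$

For Theorem 4.1, we take $d=1$ and $F=|x+\epsilon z|+|y+\epsilon z|$ with a small constant $\epsilon$. A prophet plays side $+1$ until $x_t$ cancels $\epsilon z_T$, and then sends all remaining noise to the other side. A non-anticipating player does not know the target. Appendix B gives the proofs.

The two sides have the same expected reward and consumption, so the fluid LP cannot tell them apart. The instance therefore lies outside the uniqueness assumption of [1].

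## 5 Short Forecasts: A Nearly Matching Lower Bound

A forecast of length $L\ll T$ barely changes the distribution of the total demand. It can still guide a decision that must be taken at the start and is costly to reverse. To create such a decision, write $\|x\|=\frac1d\sum_i|x^i|$ and take
$$F=\|x\|+\|y\|+\epsilon\max\{\|x\|+z,\ \|y\|-z\},\qquad 0<\epsilon\le\tfrac12. \tag{2}$$
This is a maximum of $2\cdot4^d$ linear forms that meet the conditions of Section 4.

**Theorem 5.1.** *There is an absolute constant $\kappa>0$ with the following property. For every integer $d\ge12$ and every $\alpha\in(0,1]$, there is an $\epsilon$ such that the instance given by (1) and (2) satisfies*
$$V^L-V^{\rm ON}\ge\kappa\,\alpha^{6/d}\sqrt{\frac{L}{\ln(e/\alpha)}}-2\qquad\text{for all } T \text{ and all } L \text{ with } \alpha T\le L\le T .$$

The first two terms of (2) penalize the use of both sides. In high dimension a random walk rarely returns near the origin, so changing sides after $t$ rounds typically costs order $\sqrt t$. The last term makes the better side depend on the sign of $z_T$. A player who sees $z_L$ before committing gains order $\epsilon\sqrt L$. The proof is in Appendix C.

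Theorem 5.1 shows that Theorem 3.1 is nearly tight in two senses.

- Take $\alpha=L/T$ and $d=12\lceil\ln(eT/L)\rceil$. The lower bound is $\Omega(\sqrt{L/\ln(eT/L)})-2$, while Theorem 3.1 gives $O(\sqrt{L\ln(eT/L)})$ on the same instance.
- For no $\eta>0$ can Theorem 3.1 be improved to $O(1+\sqrt L\,(L/T)^\eta)$ with a constant determined by upper bounds on $k,m,n,H$ and $1/c_{\min}$. To see this, fix $d>\max\{12,6/\eta\}$, take $\alpha$ small, and let $T\to\infty$ with $L=\lceil\alpha T\rceil$.

## 6 Concluding Remarks

The external factor makes request forecasts valuable, but their value is at most of order $\sqrt L$ for any horizon. This rate is attained for complete forecasts and nearly attained for short ones.

Two questions remain. First, when $L=o(T)$, our hard instance depends on $T/L$, and we have not determined the largest rate on a single fixed instance in that regime. Second, Algorithm 1 matches requests exactly, so it does not cover continuous request distributions.

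# Appendix

Appendix A proves the upper bound. Appendices B and C prove the lower bounds for complete and short forecasts.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

Since $K\ge L$, the copy completes all $T$ of its rounds. Also, $K$ is at most the sum over $\theta$ of the waiting times for $L$ occurrences of $\theta$. Hence $\mathbb E[K]\le HL$.

Define the *planned consumption* and its overflow by
$$\boldsymbol P=\sum_t\boldsymbol c(j_t,\tilde\gamma_t),\qquad\Delta=\max_i(P^i-B^i)^+ .$$
The sum runs over all rounds that close an order, including the blocked ones. We use three lemmas.

**Lemma A.1.** *Each pair takes at most $K$ loans, and its queue never holds more items than the number of loans it has taken. The expected number of orders left open at the end is at most $\sqrt{kHL}$.*

**Lemma A.2.** *The simulated run has the law of a true run of $\pi$, and $\mathbb E[\Delta]\le\sqrt{kmHL\ln(n+1)}$.*

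**Lemma A.3.** *The expected number of blocked rounds is at most $km(1+\mathbb E[\Delta])/c_{\min}$.*

By Lemma A.2, $Rew^\pi$ is the expected sum of $R(j)$ over all orders. Since $\gamma_t$ is independent of $(\theta_t,a_t)$, $Rew$ is the expected sum of $R(j)$ over the orders closed in unblocked rounds. As $R\le1$,
$$Rew^\pi-Rew\le\sqrt{kHL}+\frac{km}{c_{\min}}\Bigl(1+\sqrt{kmHL\ln(n+1)}\Bigr).$$
The stated bound follows from $c_{\min}\le1\le HL$ and $1+2/\sqrt{\ln2}<4$.

The algorithm samples $K$ requests, at most $k(m+1)K$ loans, and one factor per blocked round. The expected total is $O(L)$. ∎

### A.2 Proof of Lemma A.1

We first show that at most $K$ orders are open at any time, and that a round can fail to close an order only after all $T$ orders have been opened.

If $K-L\ge T$, all $T\le K$ orders are opened in round 1, and both claims hold. Otherwise, the last order is opened in round $t_0=T-K+L$. Let $N_t(\theta)$ count the occurrences of $\theta$ among $\theta_1,\dots,\theta_t$.

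For $t\le t_0$, the sequence $\theta'_1,\dots,\theta'_{K+t}$ contains $\theta$ at least $L+N_t(\theta)$ times. After Step 2 of round $t$, the copy has acted on all but $L$ of its entries. So at least $N_t(\theta)$ orders with request $\theta$ have been opened. It follows that every round $t\le t_0$ closes an order. During such a round, at most $(K+t-L)-(t-1)\le K$ orders are open. This proves both claims.

Queue $j$ gains an item for each closed order, and loses one for each opened order that is not served by a loan. Therefore
$$\#\{\text{items in queue }j\}=\#\{\text{loans to }j\}-\#\{\text{open orders }j\}.$$
This gives the bound on the queue. Immediately after a loan the queue is empty, so the number of loans equals the number of open orders $j$, which is at most $K$.

Let $N'(\theta)$ count $\theta$ among $\theta'_1,\dots,\theta'_T$. By the second claim, exactly $(N'(\theta)-N_T(\theta))^+$ orders with request $\theta$ stay open. Put $K'=\min\{K,T\}$. Then $N'(\theta)-N_T(\theta)$ is the count of $\theta$ in the first $K'$ sampled requests minus its count in the last $K'$ real requests.

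Each of these counts differs from $K'u(\theta)$ by a variable with second moment at most $u(\theta)\mathbb E[K]$. For the first count this is Wald's second identity, and for the second it follows from independence of $K$ and the real requests. Since $N'$ and $N_T$ have the same total,
$$\mathbb E\sum_\theta(N'(\theta)-N_T(\theta))^+=\frac12\sum_\theta\mathbb E|N'(\theta)-N_T(\theta)|\le\sum_\theta\sqrt{u(\theta)\mathbb E[K]}\le\sqrt{kHL}.\qquad∎$$

### A.3 Proof of Lemma A.2

Let $\mathcal R$ be the $\sigma$-field generated by the sampled prefix, the real requests and the seed of $\pi$. Draw the list of loan samples in advance, and set $\tilde\gamma_t=\gamma_t$ in rounds that close no order. Whether round $t$ is blocked is decided before $\tilde\gamma_t$ is drawn, and in both cases $\tilde\gamma_t$ has law $\mathcal V$. So, given $\mathcal R$, the variables $\tilde\gamma_t$ and the loan samples are i.i.d. with law $\mathcal V$.

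Say that such a variable is *read* when it is supplied to the copy. No variable is read twice. Which orders are opened and closed, and which variable is read next, depend only on $\mathcal R$ and the values already read. In particular, they do not depend on which rounds are blocked. Induction on the number of readings gives:

> $(\star)$ Given $\mathcal R$ and the values read so far, the unread variables are i.i.d. with law $\mathcal V$.

The sequence $\theta'$ is i.i.d. with law $\mathcal U$, because $K$ is a stopping time for the samples and the real requests are independent of them. Together with $(\star)$, this proves the first claim.

The copy consumes at most $\boldsymbol B$. An item that enters and later leaves queue $j$ contributes the same vector to $\boldsymbol P$ and to the consumption of the copy. Hence
$$\boldsymbol P-\boldsymbol B\le\sum_{\text{items left}}\boldsymbol c(j,\gamma)-\sum_{\text{loans}}\boldsymbol c(j,\gamma),$$
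where $j$ and $\gamma$ denote the pair and the value of each item or loan. By Lemma A.1, no pair has more items left than loans. Thus $\boldsymbol P-\boldsymbol B\le\boldsymbol Z$, where
$$\boldsymbol Z=\sum_{\text{items left}}\bigl(\boldsymbol c(j,\gamma)-\boldsymbol C(j)\bigr)-\sum_{\text{loans}}\bigl(\boldsymbol c(j,\gamma)-\boldsymbol C(j)\bigr).$$

Null pairs contribute nothing to $\boldsymbol Z$. Reveal the variables in the order in which they are read, and then reveal the items left. By $(\star)$ and Lemma A.1, given $\mathcal R$, each $Z^i$ is a sum of at most $2kmK$ martingale differences, each ranging over an interval of length 1. Hoeffding's lemma gives $\mathbb E[e^{\lambda Z^i}\mid\mathcal R]\le e^{\lambda^2kmK/4}$.

For $\lambda>0$ we have $e^{\lambda\Delta}\le1+\sum_ie^{\lambda Z^i}$. Jensen's inequality then yields
$$\mathbb E[\Delta\mid\mathcal R]\le\min_{\lambda>0}\Bigl\{\frac{\ln(n+1)}\lambda+\frac{\lambda kmK}4\Bigr\}=\sqrt{kmK\ln(n+1)}.$$
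Finally, $\mathbb E\sqrt K\le\sqrt{HL}$. ∎

### A.4 Proof of Lemma A.3

Null orders are never blocked. Fix a non-null pair $j$, and let $\tau$ be the first blocked round with $j_\tau=j$, or $\tau=\infty$ if there is none.

When $\tau<\infty$, let $i$ be the first resource with $B^i_\tau<\max_\gamma c^i(j,\gamma)$. Then $B^i_\tau<1$. Also $C^i(j)\ge c_{\min}$, since this maximum is positive and $\Gamma$ is the support of $\mathcal V$.

The planned consumption of resource $i$ before round $\tau$ is at least its actual consumption, and hence exceeds $B^i-1$. Therefore
$$\sum_{t\ge\tau:\ j_t=j}c^i(j,\tilde\gamma_t)\le1+\Delta .$$
The event $\{t\ge\tau,\ j_t=j\}$, and on it the index $i$, are determined before $\tilde\gamma_t$ is drawn. So the left side has expectation at least $c_{\min}\,\mathbb E\,\#\{t\ge\tau:j_t=j\}$. This count includes all blocked rounds of $j$. Summing over the $km$ non-null pairs proves the lemma. ∎

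## B Missing Proofs in Section 4

We use the following standard facts about a simple random walk $Z_t$ on $\mathbb Z$ started at $0$.

- **(W1)** For $t\ge1$, every atom of $Z_t$ has mass at most $1/\sqrt t$. By parity, $\Pr[|Z_t|\le a]\le(a+1)/\sqrt t$ for $a\ge0$. By reflection, the walk avoids an integer $w$ up to time $t$ with probability at most $|w|/\sqrt t$.
- **(W2)** $\mathbb E[Z_t^4]\le3t^2$ and $\mathbb E|Z_t|\ge\sqrt{t/3}$.
- **(W3)** Let $Z_t^*=\max_{\tau\le t}|Z_\tau|$. For $\Lambda\ge1$ and any event $\mathcal E$,
$$\mathbb E[Z_t^*\mathbf 1_{\mathcal E}]\le\sqrt t\,\bigl(\Lambda\Pr[\mathcal E]+2e^{-\Lambda^2/2}\bigr).$$
This follows by integrating $\Pr[Z_t^*\ge\lambda\sqrt t]\le2e^{-\lambda^2/2}$ over $\lambda\ge\Lambda$.

If $0\le\mu\le M$ are random variables, then $\mu M\le\mu^{2/3}M^{4/3}$. Hölder's inequality gives
$$\mathbb E[\mu]\ge\frac{(\mathbb E[\mu M])^{3/2}}{(\mathbb E[M^4])^{1/2}}. \tag{3}$$
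We also use the identity
$$|a|+|b|=\tfrac12\bigl(|a+b|+|a-b|\bigr)+\min\{|a|,|b|\}. \tag{4}$$

**Lemma B.1.** *Under any strategy with any forecast, conditionally on all requests, each of $x_t+y_t$ and $x_t-y_t$ is a random walk with independent uniform steps in $\{\pm1\}^d$.*

*Proof.* The steps are $\gamma_t$ and $s_t\gamma_t$. The side $s_t$ is determined by the requests, the seed and the earlier factors. The factor $\gamma_t$ is symmetric and independent of these. ∎

### B.1 Proof of Theorem 4.1

The upper bound is Theorem 3.1 with $L=T$. For the lower bound, let $d=1$ and $\epsilon=10^{-4}$. Put
$$\bar x_t=x_t+\epsilon z_t,\qquad\bar y_t=y_t+\epsilon z_t,\qquad\mu=\min\{|\bar x_T|,|\bar y_T|\}.$$
The payment $|\bar x_T|+|\bar y_T|$ is a maximum of four linear forms meeting the conditions of Section 4.

By Lemma B.1, the laws of $\bar x_T+\bar y_T$ and of $\bar x_T-\bar y_T$ do not depend on the strategy. By (4), the expected payment is a strategy-independent constant plus $\mathbb E[\mu]$.

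**With a complete forecast.** Let $w$ be $-\epsilon z_T$ rounded toward zero. Play side $+1$ until $x_t=w$, and side $-1$ afterwards. If $w$ is reached, then $\mu\le|\bar x_T|\le1$. If not, then $y_T=0$ and $\mu\le\epsilon|z_T|$. By (W1), the second case has conditional probability at most $\epsilon|z_T|/\sqrt T$ given the requests. So
$$\mathbb E[\mu]\le1+\epsilon^2\,\mathbb E[z_T^2]/\sqrt T=1+\epsilon^2\sqrt T. \tag{5}$$

**Without a forecast.** Define
$$\Phi_t(a,b)=\mathbb E\bigl|(a+\epsilon Z_{T-t})(b+\epsilon Z_{T-t})\bigr|.$$
This function is convex in each argument separately.

In round $t+1$, the request first shifts both $\bar x$ and $\bar y$ by $\epsilon\theta_{t+1}$. The request is independent of the past, and
$$\mathbb E\,\Phi_{t+1}(a+\epsilon\theta_{t+1},\,b+\epsilon\theta_{t+1})=\Phi_t(a,b).$$
The external factor then adds a mean-zero step to just one argument, which cannot decrease the expectation. Thus $\Phi_t(\bar x_t,\bar y_t)$ is a submartingale, with final value $|\bar x_T\bar y_T|$.

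Since $(a+v)(b+v)-(a-v)(b-v)=2v(a+b)$, symmetry of $Z_{T-t}$ gives
$$\Phi_t(a,b)\ge\epsilon\,|a+b|\;\mathbb E|Z_{T-t}|.$$
Also $\mathbb E|\bar x_t+\bar y_t|\ge\mathbb E|Z_t|$, because $z_t$ is centered and independent of $x_t+y_t$. Taking $t=\lfloor T/2\rfloor$ and using (W2), we get for $T\ge2$
$$\mathbb E|\bar x_T\bar y_T|\ge\frac\epsilon3\sqrt{t(T-t)}\ge\frac{\epsilon T}7 .$$

Let $M=\max\{|\bar x_T|,|\bar y_T|\}=\frac12(|\bar x_T+\bar y_T|+|\bar x_T-\bar y_T|)$. Lemma B.1, (W2) and Minkowski's inequality give $\mathbb E[M^4]\le3(1+\epsilon)^4T^2\le4T^2$. Since $\mu M=|\bar x_T\bar y_T|$, inequality (3) yields
$$\mathbb E[\mu]\ge\frac{(\epsilon T/7)^{3/2}}{2T}\ge\frac{\epsilon^{3/2}}{40}\sqrt T=2.5\,\epsilon^2\sqrt T. \tag{6}$$

By (5) and (6), $G^0-G^T\ge1.5\,\epsilon^2\sqrt T-1$. Lemma 4.2 completes the proof. ∎

### B.2 Proof of Lemma 4.2

**Upper bound.** Take an $L$-forecast strategy for instance (1). Let $T'$ be its number of non-null rounds, and let $Q$ and $X'$ be the sums of $q$ and $\xi$ over those rounds. Feasibility says that $2T'+F(X')+4Q\le4T$.

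Define a strategy for the game by copying the sides and choosing $+1$ in the null rounds. Then $F(X_T)\le F(X')+2(T-T')$. On every sample path, the reward is
$$\frac{T'+Q}2\le\frac T2+\frac{T'}4-\frac{F(X')}8\le\frac{3T}4-\frac{F(X_T)}8 .$$

**Lower bound.** Take an $L$-forecast strategy for the game, and let $p_t=(2t-F(X_t))/4$. Then $p_0=0$, and the increments of $p_t$ lie in $[0,1]$. Play $(s_t,q_t)$, where $q_1=0$ and
$$q_t=\lfloor p_{t-1}\rfloor-\lfloor p_{t-2}\rfloor\in\{0,1\}\qquad(t\ge2).$$
The total is $Q=\lfloor p_{T-1}\rfloor\in[p_T-2,\,p_T]$. Hence $2T+F(X_T)+4Q\le4T$ on every path, so the strategy is feasible. Its reward is $(T+Q)/2\ge3T/4-F(X_T)/8-1$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

Let $S=x_T+y_T=\sum_t\gamma_t$. Always playing side $\sigma$ costs
$$F_\sigma=\|S\|+\epsilon\max\{\|S\|+\sigma z_T,\,-\sigma z_T\}=\bar F+\epsilon\sigma g,$$
where $\bar F=(F_{+1}+F_{-1})/2$, and $g$ is $z_T$ clipped to $[-\|S\|/2,\|S\|/2]$. Neither $\bar F$ nor $g$ depends on the strategy.

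For a general strategy, let $\sigma_t$ be the side played more often in the first $t$ rounds, with ties going to $+1$. Let $\nu\le T/2$ be the total number of plays of side $-\sigma_T$, and let $w\in\{x_T,y_T\}$ be the final sum on that side. Put
$$\mu=\frac1d\sum_i\min\{|x_T^i|,|y_T^i|\}.$$

By Lemma B.1 and (4), $\mathbb E[\|x_T\|+\|y_T\|]=\mathbb E\|S\|+\mathbb E[\mu]$. By the triangle inequality,
$$\max\{\|x_T\|+z_T,\ \|y_T\|-z_T\}\ge\max\{\|S\|+\sigma_Tz_T,\,-\sigma_Tz_T\}-\|w\|.$$
Therefore
$$\mathbb E[F(X_T)]\ge\mathbb E[\bar F]+\mathbb E[\mu]-\epsilon\bigl(\mathbb E\|w\|+|\mathbb E[\sigma_Tg]|\bigr). \tag{7}$$

The next three lemmas bound the gain from a forecast, the gain from using both sides, and the cost of using both sides.

**Lemma C.1.** *There is an absolute constant $\kappa_0>0$ such that $G^L\le\mathbb E[\bar F]-\kappa_0\epsilon\sqrt L$ for $1\le L\le T$.*

**Lemma C.2.** *There is an absolute constant $\kappa_1\ge1$ such that, for every non-anticipating strategy and every $\Lambda\ge1$,*
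$$\mathbb E\|w\|+|\mathbb E[\sigma_Tg]|\le\kappa_1\bigl(1+\Lambda\,\mathbb E\sqrt\nu+e^{-\Lambda^2/2}\sqrt T\bigr).$$

**Lemma C.3.** *Let $d\ge12$, $0<\delta\le1/32$ and $\psi=2^{11}(32\delta)^{d/6}$. Every strategy satisfies*
$$\mathbb E[\mu]\ge\frac\delta5\,\mathbb E\sqrt\nu-4\delta\psi\sqrt T-1 .$$

Let $\beta=\kappa_2\alpha$, where $\kappa_2\le1/e$ is an absolute constant fixed below. Set
$$\Lambda=\sqrt{\ln(1/\beta)},\qquad\delta=\frac{\beta^{6/d}}{32},\qquad\epsilon=\frac{\delta}{5\kappa_1\Lambda}.$$
Insert Lemmas C.2 and C.3 into (7). The terms in $\mathbb E\sqrt\nu$ cancel, and $\kappa_1\epsilon\le1$. Together with Lemma C.1, this gives
$$G^0-G^L\ge\epsilon\Bigl(\kappa_0\sqrt L-\kappa_1\bigl(20\Lambda\psi+e^{-\Lambda^2/2}\bigr)\sqrt T\Bigr)-2 .$$

Here $e^{-\Lambda^2/2}=\sqrt\beta$ and $\Lambda\psi=2^{11}\beta\sqrt{\ln(1/\beta)}\le2^{11}\sqrt\beta$. Moreover, $\beta T\le\kappa_2L$. For a small enough absolute constant $\kappa_2$, we obtain
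$$G^0-G^L\ge\kappa_0\epsilon\sqrt L/2-2.$$

Finally, $\beta^{6/d}\ge\sqrt{\kappa_2}\,\alpha^{6/d}$ and $\ln(1/\beta)\le\ln(1/\kappa_2)\ln(e/\alpha)$. So $\epsilon$ is at least an absolute constant times $\alpha^{6/d}/\sqrt{\ln(e/\alpha)}$. Lemma 4.2 gives $V^L-V^{\rm ON}\ge(G^0-G^L)/8-1$, and the theorem follows. ∎

### C.2 Proof of Lemma C.1

Let $h=\mathbb E[g\mid z_L]$. Clipping is odd and 1-Lipschitz, and $z_T-z_L$ is symmetric and independent of $(z_L,S)$. Hence $|h|\le|z_L|$.

The player knows $z_L$ in round 1. By always playing the side opposite to the sign of $h$, she pays $\mathbb E[\bar F]-\epsilon\,\mathbb E|h|$. It remains to bound $\mathbb E|h|$ from below.

The variables $|z_T|$ and $\|S\|$ are independent. Each has mean at least $\sqrt{T/3}$ and second moment at most $T$. By the Paley–Zygmund inequality, each is at least $\sqrt{T/12}$ with probability at least $1/12$. When both are, $z_Tg\ge T/24$. Since $z_Tg\ge0$ always, $\mathbb E[z_Tg]\ge T/3456$.

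By exchangeability of the requests,
$$\mathbb E[z_Lh]=\mathbb E[z_Lg]=\frac LT\,\mathbb E[z_Tg]\ge\frac L{3456}.$$
Applying (3) to $|h|\le|z_L|$ and using (W2) gives $\mathbb E|h|\ge3456^{-3/2}\sqrt{L/3}$. ∎

### C.3 Proof of Lemma C.2

Here and in the next proof, we generate the external factors from two independent walks $W^+$ and $W^-$ with uniform steps in $\{\pm1\}^d$. The $i$-th play of a side receives the $i$-th step of that side's walk. This does not change the law of the game.

**The term $\mathbb E\|w\|$.** If $\nu=0$, then $w=0$. Let $b\le T/2$ range over $1,2,4,\dots$. On the event $\{b\le\nu<2b\}$, the vector $w$ is the position of one of the two walks at a time at most $2b$. Applying (W3) to each coordinate of both walks gives
$$\mathbb E\|w\|\le\sum_b2\sqrt{2b}\,\bigl(\Lambda\Pr[b\le\nu<2b]+2e^{-\Lambda^2/2}\bigr)=O\bigl(\Lambda\,\mathbb E\sqrt\nu+e^{-\Lambda^2/2}\sqrt T\bigr).$$

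**The term $\mathbb E[\sigma_Tg]$.** Let $\mathcal F_t$ be generated by the seed and by the requests and factors of the first $t$ rounds. Put $g_t=\mathbb E[g\mid\mathcal F_t]$. The increment $z_T-z_t$ is symmetric and independent of $(\mathcal F_t,S)$, so $|g_t|\le|z_t|$ as in Appendix C.2.

Since the strategy is non-anticipating, $\sigma_t$ is $\mathcal F_t$-measurable. With $t_j=\min\{2^j,T\}$ for $0\le j\le\lceil\log_2T\rceil$, telescoping gives
$$\mathbb E[\sigma_Tg]=\mathbb E[\sigma_1g_1]+\sum_{j\ge1}\mathbb E\bigl[(\sigma_{t_j}-\sigma_{t_{j-1}})\,g_{t_j}\bigr].$$

If $\sigma_{t_j}\ne\sigma_{t_{j-1}}$, each side has been played at least $t_{j-1}/2\ge t_j/4$ times. In that case $t_j\le4\nu$. By (W3),
$$|\mathbb E[\sigma_Tg]|\le1+2\sum_{j\ge1}\sqrt{t_j}\,\bigl(\Lambda\Pr[t_j\le4\nu]+2e^{-\Lambda^2/2}\bigr).$$
The lemma follows from $\sum_{j:\,t_j\le4\nu}\sqrt{t_j}=O(\sqrt\nu)$ and $\sum_j\sqrt{t_j}=O(\sqrt T)$. All implied constants are absolute. ∎

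### C.4 Proof of Lemma C.3

For a real number $b\ge\delta^{-2}$, call a walk $W$ *spread at scale $b$* if, at every integer time $t\in[b,2b]$, fewer than $d/3$ coordinates satisfy $|W_t^i|\le\delta\sqrt b$. We first show that this fails with probability at most $\psi$.

Cover $[b,2b]$ by at most $2\delta^{-2}$ consecutive intervals of length $\delta^2b\ge1$, starting at $b$. Fix one interval, with first integer $t_0\ge b$, and fix a coordinate $i$. Let $\omega$ be the maximum of $|W^i_t-W^i_{t_0}|$ over the interval. It is independent of $W^i_{t_0}$, and $\mathbb E[\omega]\le2\delta\sqrt b$ by Doob's inequality.

By (W1), the probability that $|W^i_t|\le\delta\sqrt b$ somewhere in the interval is at most
$$\Pr\bigl[|W^i_{t_0}|\le\delta\sqrt b+\omega\bigr]\le\frac{3\delta\sqrt b+1}{\sqrt b}\le4\delta .$$
The coordinates are independent. A union bound over intervals and sets of coordinates bounds the failure probability by
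$$2\delta^{-2}\cdot2^d(4\delta)^{d/3}=2^{11}(32\delta)^{d/3-2}\le\psi,$$
where the last step uses $d\ge12$.

Now let $b$ be a power of two in $[\delta^{-2},T/2]$. With probability at least $1-4\psi$, both $W^+$ and $W^-$ are spread at scales $b$ and $T/2$. Suppose this holds and $b\le\nu<2b$. One of $x_T,y_T$ is the position of a walk at time $\nu\in[b,2b]$, and the other is the position of a walk at time $T-\nu\in[T/2,T]$. So in at least $d/3$ coordinates, both exceed $\delta\sqrt b$ in absolute value. Hence $\mu\ge\delta\sqrt b/3$.

Summing over these values of $b$,
$$\mathbb E[\mu]\ge\frac\delta3\sum_b\sqrt b\,\bigl(\Pr[b\le\nu<2b]-4\psi\bigr).$$
Every value $\nu\ge2\delta^{-2}$ lies in one of these ranges, so
$$\sum_b\sqrt b\,\Pr[b\le\nu<2b]\ge\frac{\mathbb E\sqrt\nu}{\sqrt2}-\frac1\delta .$$
Since $\sum_b\sqrt b\le3\sqrt T$ and $3\sqrt2<5$, the lemma follows. ∎
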